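# Packing broadcast trees with bounded load in directed wireless networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A *backbone* of a directed graph with root $r$ is a node set $S$ such that every node is reached from $r$ by a path whose internal nodes lie in $S$. It is the set of relays in one wireless broadcast. We ask how many backbones can be packed in an $n$-node graph that is $k$-outconnected from $r$.

For disjoint backbones, connectivity up to order $\sqrt n$ guarantees only one. Their maximum number is NP-hard to approximate within $n^{1/2-\varepsilon}$, and this exponent is tight. Our main result is that for every $\mu\ge2$ there are $\lfloor k^{1-1/\mu}/\log^{O(1)}n\rfloor$ backbones with no node in more than $\mu$ of them. Thus constant load gives, up to a factor $k^{\varepsilon}\log^{O(1)}n$, a wireless analogue of Edmonds' arborescence theorem. The main result is an existence theorem: it yields a polynomial time estimate of the optimum, but not a polynomial time construction.

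*Keywords:* Wireless networks; Network lifetime; Directed graphs; Node-connectivity; Connected dominating sets

## 1. Introduction and preliminaries

In a wireless network one transmission of a node serves all of its out-neighbors. Finding a single broadcast tree of minimum power admits ratio $O(\log n)$, as shown by Calinescu et al. [2]. Nutov [11] extended this to covers of intersecting families. We consider the corresponding packing question: how many broadcasts can be made before the batteries run out?

When the scarce resource is edges, Edmonds [7] proved that the answer equals the edge-connectivity from the root. We study the case in which the scarce resource is transmissions. All graphs are directed unless we say otherwise.

**Definition 1.1.** Let $G=(V+r,E)$ have $n\ge3$ nodes, and let $V_0$ be the set of out-neighbors of $r$.

- $G$ is *$k$-outconnected* if it has $k$ internally disjoint $rv$-paths for every $v\in V-V_0$.
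- $S\subseteq V$ is a *backbone* if for every $v\in V$ there is an $rv$-path with all internal nodes in $S$.
- The *load* of a list of backbones is the largest number of them that contain the same node.

**Max Backbone Packing with load $\mu$**
*Instance:* A graph $G$ with root $r$.
*Objective:* Find a longest list of backbones of load at most $\mu$.

We assume $V_0\ne V$. Every backbone meets every node set that separates $r$ from another node. So if $k$ is the largest integer for which $G$ is $k$-outconnected, the optimum is at most $\mu k$.

In undirected graphs, backbones are essentially connected dominating sets. Censor-Hillel, Ghaffari and Kuhn [4] showed that a $k$-connected undirected graph has $k/\log^{O(1)}n$ disjoint such sets, and [3] improved the bound to $\Omega(k/\log^2n)$. These results rest on the fact that node sampling preserves connectivity, which is false in directed graphs.

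For directed graphs, [2] gives an $O(\log n)$-approximation for the fractional packing problem. Randomized rounding [14] of a fractional packing to load $\mu$ loses a factor of about $n^{1/(\mu+1)}$. For constant $\mu$ this gives nothing when $k=n^{o(1)}$. We obtain a loss that depends on $n$ only polylogarithmically.

**Theorem 1.1.** *There is a constant $C$ such that for all integers $\mu\ge2$ and $\ell\ge1$, every $k$-outconnected graph with $k\ge\ell^{\mu/(\mu-1)}\log^Cn$ has $\ell$ backbones of load at most $\mu$.*

Load 2 therefore allows $\sqrt k/\log^{O(1)}n$ broadcasts, and load $\lceil1/\varepsilon\rceil\ge 2$ allows $k^{1-\varepsilon}/\log^{O(1)}n$. Max-flow computations thus estimate the optimum within a factor $\mu k^{1/\mu}\log^{O(1)}n$. The next theorem shows that $\mu\ge2$ is necessary.

**Theorem 1.2.** *For every $k$ there is a $k$-outconnected graph with $O(k^2)$ nodes that has no two disjoint backbones.* Max Backbone Packing *with load $1$ is NP-hard to approximate within $n^{1/2-\varepsilon}$ for any fixed $\varepsilon>0$, and it admits an $O(\sqrt{n\log n})$-approximation algorithm.*

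Polynomial hardness was known for packing directed Steiner trees [5]; here all nodes are terminals. A similar difference between loads 1 and 2 occurs for directed linkages [15,8].

Theorem 1.1 extends to arbitrary powers. Given edge costs $c$, the *power* $p_A(v)$ is the largest cost of an edge of $A$ leaving $v$, or zero if there is none. Let $w(v)$ be the battery of $v$, and suppose that no edge leaving $v$ costs more than $w(v)$. A *fractional schedule of length $k$* gives weights $x_A\ge 0$ of total $k$ to the spanning arborescences $A$ rooted at $r$, so that $\sum_Ax_Ap_A(v)\le w(v)$ for all $v$.

**Corollary 1.3.** *If there is a fractional schedule of integer length $k$, then for every $\mu\ge2$ there is a list of $\lfloor k^{1-1/\mu}/\log^{O(1)}(nk)\rfloor$ arborescences in which the total power of each node $v$ is at most $6\mu w(v)$.*

**Remark.** As for dominating sets [9], some dependence on $n$ is unavoidable. Let $|V_0|=3k$, and for each $k$-subset of $V_0$ add a node with exactly these in-neighbors. A backbone omits at most $k-1$ nodes of $V_0$, so any three backbones share a node, although $k=\Omega(\log n)$.

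We do not know whether load 2 already allows $k/\log^{O(1)}n$ backbones. We also do not know how to find the backbones of Theorem 1.1 in polynomial time.

Our starting point is the star-cover of [11], a relative of the spiders of Klein and Ravi [10]. Its center may serve many cores at once, while each of its legs is needed inside one core only. We give each node one copy for use as a center and $\mu-1$ copies for use on legs. Centers are divided among the backbones at random.

The difficulty lies with the legs. They belong to up to $\log n$ nested clusters, and legs of all these clusters may pass through one node. Rerouting makes them disjoint and destroys only a few legs per cluster, but these may be exactly the legs on which a broadcast depends. We show that after a suitable rerouting, only a small fraction of the broadcasts can fail. Those move to the next copy of the graph.

The rerouting builds on the prefix argument behind Pym's linkage theorem [13] and its stable matching form [6]. We also use the Park–Pham theorem [12], together with a maximal choice of the kind used in [1].

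Section 2 decomposes the graph into clusters. Section 3 proves Theorem 1.1, and Section 4 proves Theorem 1.2 and Corollary 1.3.

*Notation.* Logarithms are binary, and $\lambda=\lceil\log n\rceil$. An event holds *almost surely* if its probability is at least $1-n^{-10}$. In proving Theorem 1.1 we have $\ell\le k<n$, so $\ell^{1/(\lambda-1)}\le4$. By increasing $C$ we may therefore assume that $n$ is large, that $\mu\le\lambda$, and that $k\ge\ell^{\mu/(\mu-1)}\lambda^{40}$. We have not optimized the exponents. Put

$$s=\lambda^3,\quad \Delta=\lfloor k/s\rfloor,\quad d=\lambda^5\lceil\ell^{1/(\mu-1)}\rceil,\quad B=5\lambda\ell,\quad \rho=\frac1{\lambda^9B},\quad \sigma=\frac1{s(d+1)}.$$

Substitution gives

$$\rho\sigma\Delta/s\ge\lambda^{15}.\tag{1}$$

## 2. Decomposition of $k$-outconnected graphs into clusters

**Definition 2.1.** A *block* is a nonempty set $g\subseteq V-V_0$ together with $s\Delta$ distinct *centers* in $V-g$. The centers are divided into $\Delta$ *bundles* of $s$ centers each. If $z$ is a center of $g$, the pair $(z,g)$ is a *link*. There are two kinds of blocks.

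- A *singleton* $\{v\}$ has in-neighbors of $v$ as its centers.
- A *cluster* $g$ has $\Delta$ distinct *ports* in $g$, one for each bundle. Each link $(z,g)$ has a *leg*, which is a path inside $g$ from an out-neighbor of $z$ to the port of its bundle. Legs of $g$ are disjoint, except that those of one bundle share their last node.

The nodes *in* a bundle are the nodes on its legs. They form a tree directed to the port. The bundles of a singleton have no nodes in them.

For now, fix a partition of $V-V_0$ into blocks.

**Definition 2.2.** A nonempty union $X$ of blocks is a *$\tau$-trap* if each block in $X$ has at most $\tau$ centers outside $X$. A union $M$ of blocks is a *region* if it contains a $\tau$-trap $X$ with $\tau<s\Delta$, called its *kernel*, such that:

- every $(\tau+2\Delta)$-trap inside $X$ has more than $|X|/2$ nodes;
- the blocks of $M-X$ can be ordered so that each has at least $2\Delta$ centers in the union of $X$ and the earlier blocks.

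A kernel has at least two blocks, since the centers of a block lie outside it.

We next describe a broadcast inside a union $M$ of blocks. Let $R$ be a set of nodes of $M$ and of bundles of its blocks. Let $F$ be a set of forbidden links. We call $F$ *sparse* if it has at most $\Delta$ links into each block. A link is *usable* if it is not in $F$ and its bundle is in $R$. A *seed* is a block or a node of $M$. It *reaches* blocks of $M$ by the following rules.

- A seed block reaches itself.
- A seed node $t$ reaches the block of which it is a port, if there is one. It also reaches every $g$ such that $(t,g)$ is a usable link.
- If $z\in R$ lies in a reached block and $(z,g)$ is a usable link, then $g$ is reached.

A set of seeds reaches the union of what its members reach.

To choose $R$ at random, give each node $\lfloor k\rho/\lambda^5\rfloor$ coins and each bundle $\lfloor k\sigma/\lambda^5\rfloor$ coins. In a *sample of intensity $\theta$*, each coin shows heads independently with probability $\theta/k$, and $R$ consists of the owners of heads. We use three properties of samples.

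- A union of independent samples is stochastically dominated by one sample whose intensity is the sum of theirs.
- At intensity 1, nodes and bundles are sampled with probabilities at least $\rho/(4\lambda^5)$ and $\sigma/(4\lambda^5)$, respectively.
- At intensity $\lambda^5$, these probabilities are at most $\rho$ and $\sigma$.

**Lemma 2.1.** *Fix a sparse $F$ and some seed blocks, and take a sample of intensity $1$. With probability at least $1-n^{-20}$, every unreached block of $M$ has fewer than $2\Delta$ centers in reached blocks.*

**Proof.** Fix a block $g$ that is not a seed. Run the broadcast without $g$, revealing whether a node is sampled only after its block is reached. When about to reveal $z$, make a trial if $(z,g)$ is a link outside $F$ whose bundle has had no trial yet. The trial succeeds if both $z$ and this bundle are sampled. Given the past, this has probability at least $\rho\sigma/(16\lambda^{10})$.

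If $g$ violates the statement, then there are at least $\Delta/s$ trials and all of them fail. By (1), this has probability at most $e^{-\lambda^5/16}$. Now take a union bound over $g$. □

**Lemma 2.2.** *Let $M$ be a region with kernel $X$, and let $F$ be sparse.*

(i) *Seed blocks that cover at least half of the nodes of $X$ reach all of $M$ in a sample of intensity $1$, with probability at least $1-n^{-20}$.*

(ii) *Suppose that at most $n$ seeds together reach $M$ with respect to a set $R$. After an independent sample of intensity $\lambda$ is added to $R$, almost surely one of them reaches $M$ alone.*

**Proof.** For (i), assume the conclusion of Lemma 2.1. The unreached part of $X$ has at most $|X|/2$ nodes, and it is a $(\tau+2\Delta)$-trap unless it is empty. So it is empty. Then the blocks of $M-X$ are reached one after another.

For (ii), split the seeds into two nearly equal halves. One half reaches blocks covering at least half of $X$. Add a fresh sample of intensity 1 and apply (i) to these blocks. Now this half reaches $M$. After $\lambda$ repetitions one seed remains. □

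The seed in (ii) depends on the sample. We need seeds that can be named in advance, and for this we use the following theorem.

A nontrivial increasing family $\mathcal E\subseteq2^\Omega$ is *$\pi$-small* if there is a family $\mathcal H$ with $\sum_{H\in\mathcal H}\pi^{|H|}\le1/2$ such that every member of $\mathcal E$ contains a member of $\mathcal H$. Write $\Omega_\pi$ for a random subset that includes each element independently with probability $\pi$. Park and Pham [12] proved that, for an absolute constant $K$ and $|\Omega|\ge 2$, if $\mathcal E$ is not $\pi$-small and $\pi'=K\pi\log|\Omega|\le1$, then $\Pr[\Omega_{\pi'}\in\mathcal E]\ge1/2$.

**Lemma 2.3.** *Let $\mathcal E$ be increasing with $\Pr[\Omega_\pi\in\mathcal E]\ge\eta>0$, and let $\pi'=2K\pi\log|\Omega|\le1$. There is a set $S$ with $|S|\le\log(1/\eta)$ and $\Pr[\Omega_{\pi'}\cup S\in\mathcal E]\ge1/2$.*

**Proof.** Put $f(S)=\Pr[\Omega_\pi\cup S\in\mathcal E]$, and choose $S$ to maximize $2^{-|S|}f(S)$. Comparison with $\emptyset$ gives the bound on $|S|$. If $S\in\mathcal E$ we are done. Otherwise, suppose that $\mathcal H$ shows $\{R:R\cup S\in\mathcal E\}$ to be $2\pi$-small. Then

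$$f(S)\le\sum_{H\in\mathcal H}\pi^{|H|}f(S\cup H)\le\sum_{H\in\mathcal H}(2\pi)^{|H|}f(S)\le f(S)/2,$$

which is impossible. So the Park–Pham theorem applies. □

**Lemma 2.4.** *Every region $M$ contains $\Delta$ nodes, each of which almost surely reaches $M$ in a sample of intensity $\lambda^5$ with no forbidden links.*

**Proof.** Suppose that a set $T$ of fewer than $\Delta$ such nodes has been found. Forbid all links whose center is in $T$; this set of links is sparse. By Lemma 2.2(ii), applied to all blocks as seeds, some fixed block $g$ reaches $M$ at intensity $\lambda$ with probability at least $1/(2n)$.

Apply Lemma 2.3 to the $n^{O(1)}$ coins. We get at most $\lambda+1$ coins such that, if these are set to heads, $g$ reaches $M$ at intensity $O(\lambda^2)$ with probability at least $1/2$. Coins of nodes in $T$ have no effect, so we drop them.

Take as seeds $g$, the nodes that own these coins, and the blocks of the bundles that own these coins. With no coin set in advance, these at most $\lambda+2$ seeds together reach $M$ with probability at least $1/2$. By Lemma 2.2(ii), a fixed one among them reaches $M$ at intensity $O(\lambda^2)$ with probability $\Omega(1/\lambda)$. Taking the union of $O(\lambda^2)$ samples, it does so at intensity $O(\lambda^4)$ with probability at least $1-n^{-20}$. There are three cases.

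- The seed is a node. It is not in $T$, and we add it to $T$.
- The seed is a singleton $\{v\}$. Then $v\notin T$, since $\{v\}$ reaches other blocks. The seed node $v$ reaches $M-v$, and Lemma 2.2(i) completes the broadcast with one more sample. We add $v$ to $T$.
- The seed is a cluster. Then its $\Delta$ ports are the required nodes. □

**Theorem 2.5** (*The Cluster Decomposition Theorem*). *There is a laminar family of blocks, containing all singletons of $V-V_0$, with the following properties.*

(i) *Each cluster has a level in $\{1,\dots,\lambda\}$, and levels increase strictly under inclusion.*

(ii) *Each cluster is a region with respect to its children, and its ports are as in Lemma 2.4.*

(iii) *No union of maximal blocks is a $2\Delta$-trap.*

**Proof.** Start with the singletons. Each has at least $k\ge s\Delta$ in-neighbors from which to choose centers. Put $\tau_j=2\Delta(\lambda+1)(\lambda+2-j)$. We perform rounds $j=1,\dots,\lambda+1$.

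In round $j$, repeat the following while the blocks not yet used in the round contain a $\tau_j$-trap. Begin with such a trap $X$ and with $\tau=\tau_j$. While $X$ contains a $(\tau+2\Delta)$-trap of at most half its size, pass to that trap and increase $\tau$ by $2\Delta$. This ends with $\tau\le\tau_j+2\Delta\lambda<s\Delta$. Next set $M=X$, and add unused blocks to $M$ as long as one of them has at least $2\Delta$ centers in $M$. The result is a region. At the end of the round, each region replaces its blocks and becomes a cluster of level $j$, with ports given by Lemma 2.4.

To find the legs of $M$, give its ports capacity $s$ and all other nodes of $V$ capacity 1. A node set of capacity less than $s\Delta$ omits some port and has fewer than $k$ nodes. Hence it does not separate $V_0$ from the ports. By the Max-Flow Min-Cut Theorem, there are $s\Delta$ paths from $V_0$ to the ports within these capacities. Stop each path at its first port; then exactly $s$ paths end at each port. The last node of a path outside $M$ is a center, and the rest of the path is its leg.

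We claim that after round $j$, every $(\tau_j-2\Delta)$-trap $Y$ contains two clusters of level $j$. If it contains none, the round would not have ended. Suppose that it contains exactly one, $M$. Then $Y-M$ is nonempty, and each of its blocks has fewer than $2\Delta$ centers in $M$. So $Y-M$ is a $\tau_j$-trap of unused blocks, which is again impossible.

Since $\tau_{j+1}+2\Delta\lambda=\tau_j-2\Delta$, every kernel of round $j+1$ contains two clusters of level $j$. Thus clusters of level $j$ have at least $2^j$ nodes, and round $\lambda+1$ creates none. This proves (i). It also proves (iii), because $\tau_{\lambda+1}\ge2\Delta$. □

## 3. Packing backbones (Proof of Theorem 1.1)

Fix a decomposition as in Theorem 2.5. Give each $v\in V$ copies $v^0,\dots,v^{\mu-1}$. We will color some copies with colors $1,\dots,\ell$, and let $S_a$ be the set of nodes that have a copy of color $a$. The load is then at most $\mu$. The indices $\gamma=1,\dots,\mu-1$ are called *layers*.

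### 3.1. Random classes

Make the following independent random choices.

- Each node gets at most one *label* $(j,\gamma,b)$, where $1\le j\le\lambda+1$, $\gamma$ is a layer, and $1\le b\le B$. Each label has probability $\rho$.
- In each layer, each bundle *draws* a uniformly random pair $(z,i)$, where $z$ is one of its centers and $0\le i\le d$. Each pair has probability $\sigma$.

Fix a cluster $M$ of level $j$ and a layer $\gamma$.

**Definition 3.1.** *Class $b$* is the set $R_b$ of nodes of $M$ labelled $(j,\gamma,b)$. A bundle of a child of $M$ *belongs to $b$* if it drew $(z,0)$ with $z\in R_b$.

A *$b$-route* is a sequence $g_0,z_0,g_1,z_1,\dots,g_h$ with $h\ge0$. Here the $g_e$ are distinct children of $M$, $z_e\in g_e\cap R_b$, and each $(z_e,g_{e+1})$ is a link whose bundle belongs to $b$.

For a port $t$ of $M$ and $i\ge1$, the pair $(t,i)$ *enters* a child $g$ if $t$ is a port of $g$ or a bundle of $g$ drew $(t,i)$.

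We use the same definitions of classes and routes for $V$ itself. Its level is $\lambda+1$, and its children are $V_0$ and the maximal blocks.

**Lemma 3.1.** *With probability $1-o(1)$ all of the following hold.*

(i) *Each block has at most $\Delta/(2s)$ labelled centers.*

(ii) *For every cluster $M$, layer and class $b$, the set $R_b$ contains a port of $M$. Moreover, for every port $t$ of $M$ and $i\ge1$, each child of $M$ is the end of a $b$-route that starts at a child entered by $(t,i)$.*

(iii) *For each class $b$ of $V$ in layer $1$, each maximal block is the end of a $b$-route from $V_0$.*

**Proof.** There are $O(n^6)$ events, so it suffices to show that each holds almost surely.

A node is labelled with probability at most $\lambda^2B\rho=\lambda^{-7}$. So a block has at most $\Delta/\lambda^4$ labelled centers in expectation, and the Chernoff bound gives (i). The first part of (ii) follows from $\rho\Delta\ge\lambda^{15}$.

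For the second part, condition on $R_b$. Call a bundle that has center $t$ sampled if it drew $(t,i)$. Call any other bundle sampled if it belongs to $b$. Only bundles with a center in $R_b+t$ affect the broadcast from $t$, and these are sampled independently with probability at least $\sigma$. So this broadcast dominates one of intensity $\lambda^5$, and Lemma 2.4 applies. A sampled bundle that has center $t$ lies in a child entered by $(t,i)$, so the broadcast gives the required routes.

For (iii), make the same comparison without $t$, and apply Lemma 2.1 with seed $V_0$. The unreached blocks would form a $2\Delta$-trap, contrary to Theorem 2.5(iii). □

### 3.2. Tracks and their rerouting

A *jump* of a cluster $M$ is a formal step from a copy of a port of $M$ to a copy of any node of $M$. A *track* of layer $\gamma$ is a sequence of distinct copies with superscript $0$ or $\gamma$, in which each step follows an edge of $G$ or is a jump of a specified cluster. Each track has a color. All tracks will be pairwise disjoint, and the first and last copy of a track will never change.

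In layer $\gamma$, legs and bundles are understood to consist of copies with superscript $\gamma$. To *trace* a route, visit $z_0^0$, follow the leg of $(z_0,g_1)$, take a jump of $g_1$ to $z_1^0$, and continue likewise. If $g_1$ is a singleton, the edge $z_0z_1$ replaces the leg and the jump. The last step can go to any copy of any node of the last block.

Let $U$ be a cluster, and fix a family of disjoint bundles inside $U$. For each track $Q$ of layer $\gamma$ that meets $U$, let $y_Q$ be its last copy in $U$.

**Definition 3.2.** A *plan* chooses some of these tracks. On each chosen track $Q$ it picks a copy $x_Q$ that precedes $y_Q$ and lies in one of the bundles, called its *exit bundle*. The *stem* of $Q$ is its initial part up to $x_Q$ if $Q$ is chosen, and up to $y_Q$ otherwise. We require that:

- the exit bundles are distinct, and none contains any $y_Q$;
- the path from $x_Q$ to the port of its exit bundle meets the stems only in $x_Q$.

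A bundle is *special* if it is an exit bundle or contains some $y_Q$. It is *exposed* if it meets a stem and is not special. The *size* of a plan is the total number of copies on its stems.

Choosing no track gives a plan.

**Fact 3.2.** *An exposed bundle can be made the exit bundle of some track, so that the stem of this track becomes shorter and nothing else in the plan changes.*

**Proof.** Among the stem copies in the bundle, take one closest to the port. It is not the last copy of its stem, since the bundle is not special. Make it the new $x_Q$ of its track. □

### 3.3. The construction

A *request* $(a,t)$ at a cluster $M$ consists of a color $a$ and a port $t$ of $M$. It asks that every node of $M$ be reachable from $t$ by a path with internal nodes in $S_a$. Each request is placed in a layer.

We serve a request by a *broadcast tree* on the children of $M$. In such a tree, the child of which $t$ is a port, if there is one, is entered directly. Every other child is entered by one link, whose center is $t$ or lies in an earlier child. To *install* the tree in color $a$ and layer $\gamma$, do the following.

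- Permanently give color $a$ to $z^0$ for each center $z\ne t$ that the tree uses.
- For each cluster $g$ entered by a link, make the leg a new track of color $a$, said to be *created for $g$*. Place the request $(a,t')$ at $g$ in layer $\gamma$, where $t'$ is the end of the leg.
- At the child entered directly, place the request $(a,t)$ in layer $\gamma$.

To begin, take for each color $a$ a tree of $a$-routes from $V_0$, as given by Lemma 3.1(iii), and install it in layer 1 in the same way. Then process the clusters in order of decreasing level. At a cluster $M$, perform the following three steps for $\gamma=1,\dots,\mu-1$ in turn.

**Step 1.** Consider plans for $U=M$ and the bundles of its children. Require in addition that each chosen track be given:

- a class $b$, different for different tracks;
- a $b$-route from the block of its exit bundle to a child containing a port $t\in R_b$ of $M$, such that the bundles of the route meet no stem and contain no $y_Q$.

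Take such a plan of minimum size. In each chosen track, replace the part between $x_Q$ and $y_Q$ as follows. Go from $x_Q$ to the port of the exit bundle, jump onto the route, trace it to $t^0$, and take a jump of $M$ to $y_Q$.

A class is *free* if the plan does not use it and no special bundle belongs to it. A pair $(t,i)$ with $i\ge1$ is *blocked* if a special bundle of this plan drew it.

**Step 2.** For each child cluster $U$ in turn, take a plan of minimum size for $U$ and its own bundles. In each chosen track, go from $x_Q$ to the port of the exit bundle and then take a jump of $U$ to $y_Q$. Afterwards, if a track has several jumps of $M$, replace the part from the first through the last of them by one jump.

A bundle of a child is *clean* if no track of layer $\gamma$ meets it at this point.

**Step 3.** The *tasks* are the requests at $M$ in layer $\gamma$ and the jumps of $M$ on tracks of layer $\gamma$. Each task has a color $a$ and starts at a port $t$ of $M$.

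If more than $d/2$ pairs $(t,i)$ are blocked, the task is *deferred*: it becomes the request $(a,t)$ at $M$ in layer $\gamma+1$. A deferred jump stays on its track.

Each other task receives a free class $b$ and an unblocked pair $(t,i)$, both different for different tasks. Find a broadcast tree that consists of children entered by $(t,i)$ and $b$-routes from them, and that uses only clean bundles. If the task is a request, install this tree. If it is a jump, replace the jump by the trace of the tree path from $t$ to the child containing its head.

All choices follow fixed rules that inspect only the objects named in the step. In particular, ties in Step 1 are broken by an order on all conceivable plans that is fixed in advance. The construction halts if a step cannot be performed.

The tracks stay disjoint from each other and from the permanently colored copies. For copies with superscript $\gamma$, this follows from the definition of a plan and from the use of distinct clean bundles. A copy with superscript $0$ is used only by the class named in its label, and each class is used at most once.

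It remains to show that the construction need not halt and that it gives backbones.

**Lemma 3.3.** *At each cluster, each layer has at most $\ell$ requests, and at most $\lambda\ell$ tracks of the layer meet the cluster when its Step 1 begins. There are enough free classes and unblocked pairs for Step 3. No task is deferred from layer $\mu-1$.*

**Proof.** First count the tasks at $M$ that start at a given port $t$, over all layers, counting a deferred task once. At most $\mu$ of them are jumps, one for each copy of $t$. At most $\mu-1$ come from tracks created for $M$ that end at a copy of $t$. The others are inherited from tasks that start at $t$ at the parent of $M$. So there are at most $2\mu\lambda\le2\lambda^2\le d/2$ such tasks. Hence there are enough unblocked pairs.

Put $n_\gamma=\ell(8\lambda^4/d)^{\gamma-1}$. We show by induction on $\gamma$ that each cluster has at most $n_\gamma$ requests in layer $\gamma$. Serving a request places one request at each child cluster, so the claim holds for $\gamma=1$.

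A track created for a cluster stays inside it. So the tracks of layer $\gamma$ that meet $M$ at the start of Step 1 were created for $M$ or its ancestors, and there are at most $\lambda n_\gamma$ of them. Step 1 thus has at most $2\lambda n_\gamma$ special bundles, and each blocks at most one pair. It follows that at most $4\lambda n_\gamma/d$ ports have more than $d/2$ blocked pairs. Hence at most $8\lambda^3n_\gamma/d$ tasks are deferred from layer $\gamma$ at $M$. Summing over $M$ and its ancestors gives the bound $n_{\gamma+1}$.

By the choice of $d$ we have $n_\mu\le(8/\lambda)^{\mu-1}<1$. So nothing is deferred from layer $\mu-1$. Finally, at most $3\lambda\ell$ classes are not free, there are at most $2\lambda\ell$ tasks, and $B=5\lambda\ell$. □

By Fact 3.2, a minimum plan in Step 2 has no exposed bundle. Treating the other children adds no copies in $U$. So each child has at most $2\lambda\ell$ bundles that are not clean.

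**Lemma 3.4.** *With probability $1-o(1)$, the following holds each time Step 3 is reached. For every free class $b$ there is a child $g^*$ from which $b$-routes with clean bundles lead to all children.*

**Proof.** Fix a cluster $M$ of level $j$, a layer $\gamma$ and a class $b$. Consider the run of Steps 1 and 2 in which the plan may not use $b$. If $b$ is free in the actual run, the two runs coincide, since the actual plan is still allowed and is still the first minimum.

Reveal all labels, except that nodes of $M$ labelled $(j,\gamma,b)$ are shown as unlabelled. Reveal all draws, except the layer-$\gamma$ draws of those bundles of children of $M$ that have no center with a revealed label. This information determines the construction so far, and it determines the run without $b$.

Let $F$ consist of the links of all bundles that have a center with a revealed label or are not clean in that run. If the revealed labels satisfy Lemma 3.1(i), then $F$ has at most $\Delta/2+2\lambda\ell s\le\Delta$ links into each child. So $F$ is sparse.

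Conditionally, the nodes of $M$ shown as unlabelled lie in $R_b$ independently with probability at least $\rho$. Given $R_b$, each bundle that has a center in $R_b$ and is not forbidden belongs to $b$ independently with probability at least $\sigma$. Lemma 2.2(ii), with all children as seeds, now gives $g^*$ almost surely. Take a union bound over $M$, $\gamma$ and $b$. □

Fix an outcome for which Lemmas 3.1 and 3.4 hold. The next lemma is the purpose of Step 1.

**Lemma 3.5.** *For every free class $b$ and every unblocked pair $(t,i)$, the broadcast tree required in Step 3 exists.*

**Proof.** Call a child *useful* if a $b$-route leads from it to a child containing a port of $M$ in $R_b$. We claim that no useful child has a bundle that is exposed in the plan of Step 1.

Suppose otherwise, and take a shortest such route that starts at a child with an exposed bundle. No later child on it has an exposed bundle. The bundles of the route belong to $b$, so they are not special. Hence they meet no stem and contain no $y_Q$. Apply Fact 3.2 to an exposed bundle of the first child, and give the shortened track the class $b$ and this route. The other routes remain valid, since stems only shrink. This contradicts the minimality of the plan and proves the claim.

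Let $g^*$ be as in Lemma 3.4. It is useful, since $R_b$ contains a port of $M$. By Lemma 3.1(ii), there is a $b$-route to $g^*$ from a child entered by $(t,i)$. All children on this route are useful.

Consider the bundles of this route, together with the bundle through which $(t,i)$ enters, if one is used. They are not special, because $b$ is free and $(t,i)$ is unblocked. By the claim they meet no stem. None of them belongs to a class used by the plan. So no track of layer $\gamma$ meets them after Step 1. Step 2 adds copies only in bundles that tracks already meet, so they are clean.

Thus $t$ reaches $g^*$ through clean bundles, and $g^*$ reaches every child through clean bundles. □

So the construction runs to the end. Give each copy on a track the color of that track.

We show by induction on the level that every request is satisfied. A request $(a,t)$ at $M$ is served, in some layer, by an installed tree. The centers of this tree other than $t$ are in $S_a$. Consider a track that the tree creates for a child $g$. Every jump that remains on it is a deferred jump of $g$ or of a cluster inside $g$, and it gave rise to a request of color $a$. By induction, the jump can be replaced by a path with internal nodes in $S_a$. So the two ends of the original leg are joined by a path inside $S_a$. The request placed at $g$ then leads to every node of $g$. Following the tree from $t$ proves the claim.

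The same argument, applied to the trees installed at the beginning, shows that each $S_a$ is a backbone. This proves Theorem 1.1.

## 4. Proofs of Theorem 1.2 and Corollary 1.3

**Proof of Theorem 1.2.** Take a CNF formula with variables $x_1,\dots,x_N$ and $m$ nonempty clauses. We build a graph from $k$ *chains*.

- Chain $i$ has nodes $u_{i,0},\dots,u_{i,N}$, and there is an edge $ru_{i,0}$.
- For each $j$ and $e\in\{0,1\}$, chain $i$ has a path $P_{i,j,e}$ on $k$ new nodes. This path is entered from $u_{i,j-1}$ and leads to $u_{i,j}$.
- Each $u_{i,N}$ has edges to all other nodes of all chains, and to one extra node $v^*$.
- For each $i$ and each clause $D$ there is a node $v_{i,D}$. Its in-neighbors are all nodes of the paths $P_{i,j,e}$ for which $x_j=e$ falsifies a literal of $D$.

The graph has $O(k^2N+km)$ nodes. It is $k$-outconnected. Indeed, $v^*$ is reached through each chain. A node of chain $i$ is reached along chain $i$ and from the ends of the other chains. For $v_{i,D}$, pick one of its paths $P_{i,j,e}$. Reach the first node of this path along chain $i$, and its other nodes from the ends of the other chains.

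Suppose that the formula has a satisfying assignment $e_1,\dots,e_N$. Let $S_a$ consist of the path through chain $a$ that follows this assignment, together with the $a$th node of every path $P_{i,j,1-e_j}$. These $k$ sets are disjoint. Each is a backbone, because every clause has a true literal.

Suppose that the formula is unsatisfiable, and let $S$ be a backbone. A path from $r$ to $v^*$ must traverse a whole chain $i$, and the traversal defines an assignment. This assignment falsifies some clause $D$, so $S$ contains all in-neighbors of $v_{i,D}$. Every other backbone must therefore meet $S$.

The formula $x_1\wedge\bar x_1$ gives the first statement of the theorem. Taking $k=(N+m)^{\lceil1/\varepsilon\rceil}$ gives the hardness.

For the algorithm we use the standard greedy rule for set packing. The algorithm of [2] or [11] finds a backbone inside a given node set, if one exists, whose size is within a factor $\alpha=O(\log n)$ of the minimum. To apply it, give cost 0 to the edges leaving $r$, give cost 1 to the edges leaving the allowed nodes, and delete the remaining edges. Repeatedly take such a backbone among the unused nodes.

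As long as at most $\mathsf{opt}/2$ nodes have been used, at least $\mathsf{opt}/2$ backbones of an optimal packing are intact. The next backbone then has at most $2\alpha n/\mathsf{opt}$ nodes. So we find at least $\max\{1,\mathsf{opt}^2/(4\alpha n)\}$ backbones, and the ratio is at most $2\sqrt{\alpha n}$. □

**Proof of Corollary 1.3.** Round each positive $p_A(v)$ up to a power of two. Let $x(v,P)$ be the total weight of the arborescences in which $v$ has rounded power $P$, allowing $P=0$. Make $\lceil x(v,P)\rceil$ nodes for the pair $(v,P)$. Join every node of $(u,P)$ to every node of every pair $(v,P')$ whenever $uv$ is an edge with $c(uv)\le P$. Add a new root with edges to all nodes made for $r$. The new graph has $O(n(n+k))$ nodes.

If fewer than $k$ nodes are deleted, the pairs that lose all their nodes have total $x$-value less than $k$. Some arborescence of positive weight uses none of these pairs, so every remaining node is still reachable. By Menger's theorem, the new graph is $k$-outconnected.

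Apply Theorem 1.1. From each backbone, assign to $v$ the largest $P$ for which the backbone contains a node of $(v,P)$, or zero if there is none. This assignment supports a spanning arborescence. The total power of $v$ is at most

$$\mu\sum_PP\lceil x(v,P)\rceil\le\mu\Big(\sum_PP\,x(v,P)+\sum_{P:\,x(v,P)>0}P\Big)\le\mu\big(2w(v)+4w(v)\big),$$

where the last inequality uses that each $P$ that occurs is at most $2w(v)$. □

## References

[1] R. Alweiss, S. Lovett, K. Wu, J. Zhang, Improved bounds for the sunflower lemma, Annals of Mathematics 194 (2021) 795–815.

[2] G. Calinescu, S. Kapoor, A. Olshevsky, A. Zelikovsky, Network lifetime and power assignment in ad hoc wireless networks, in: ESA, 2003, pp. 114–126.

[3] K. Censor-Hillel, M. Ghaffari, G. Giakkoupis, B. Haeupler, F. Kuhn, Tight bounds on vertex connectivity under sampling, ACM Transactions on Algorithms 13 (2) (2017).

[4] K. Censor-Hillel, M. Ghaffari, F. Kuhn, A new perspective on vertex connectivity, in: SODA, 2014.

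[5] J. Cheriyan, M.R. Salavatipour, Hardness and approximation results for packing Steiner trees, Algorithmica 45 (2006) 21–43.

[6] M. Conforti, R. Hassin, R. Ravi, Reconstructing edge-disjoint flow paths, Operations Research Letters 31 (2003) 273–276.

[7] J. Edmonds, Edge-disjoint branchings, in: R. Rustin (Ed.), Combinatorial Algorithms, 1973, pp. 91–96.

[8] K. Edwards, I. Muzi, P. Wollan, Half-integral linkages in highly connected directed graphs, in: ESA, 2017.

[9] U. Feige, M.M. Halldórsson, G. Kortsarz, A. Srinivasan, Approximating the domatic number, SIAM Journal on Computing 32 (2002) 172–195.

[10] P.N. Klein, R. Ravi, A nearly best-possible approximation algorithm for node-weighted Steiner trees, Journal of Algorithms 19 (1995) 104–115.

[11] Z. Nutov, Approximating minimum power covers of intersecting families and directed edge-connectivity problems, Theoretical Computer Science 411 (2010) 2502–2512.

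[12] J. Park, H.T. Pham, A proof of the Kahn–Kalai conjecture, Journal of the American Mathematical Society 37 (2024) 235–243.

[13] J.S. Pym, A proof of the linkage theorem, Journal of Mathematical Analysis and Applications 27 (1969) 636–638.

[14] P. Raghavan, C.D. Thompson, Randomized rounding: a technique for provably good algorithms and algorithmic proofs, Combinatorica 7 (1987) 365–374.

[15] C. Thomassen, Highly connected non-2-linked digraphs, Combinatorica 11 (1991) 393–395.
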